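# Fair, Low-Cost Hierarchical Clustering with Any Number of Colors

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair hierarchical clustering asks for a hierarchy of low Dasgupta cost in which every cluster represents every protected class, or color. Knittel et al. [2023b] gave the first polylogarithmic approximation. It assumes that the colors are disjoint and that each makes up a constant fraction of the data, and its ratio is exponential in the number of colors $\lambda$. We remove both assumptions and make the dependence on $\lambda$ logarithmic. For colors of any sizes, possibly overlapping, and fairness bounds with relative slack $\delta$, we give an $O(\delta^{-2}\log n\log 2\lambda)$-approximation to the optimal fair hierarchy that violates no constraint. For a constant number of constant-fraction colors, this also improves their ratio from $O(\log^{5/2}n)$ to $O(\log n)$. Finally, with polynomially many overlapping colors, we show that the factor $\delta^{-2}\log\lambda$ is necessary unless P = NP.

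## 1 Introduction

A hierarchical clustering describes a dataset at all resolutions at once, by splitting it into clusters, then subclusters, and so on. When the points are people, any of these clusters may be used to make a decision about them. *Group fairness*, brought to clustering by Chierichetti et al. [2017], requires each cluster to contain each protected class in roughly its overall proportion. Bera et al. [2019] extended the notion to overlapping classes.

As an illustration, suppose a patient registry is organized into a hierarchy from which study cohorts are drawn. We may want every cohort to be representative with respect to age, language and home district. There are then hundreds of classes. Each patient belongs to several, and most classes are a small fraction of the registry.

We evaluate hierarchies by the cost of Dasgupta [2016], which has an $O(\sqrt{\log n})$-approximation without fairness [Charikar and Chatziafratis, 2017]. Ahmadian et al. [2020] gave a fair $O(n^{5/6}\,\mathrm{polylog}\,n)$-approximation for two colors. Knittel et al. [2023a] reduced the exponent to an arbitrarily small constant, for constantly many colors and relaxed proportions. Knittel et al. [2023b] then showed how to make a $\gamma$-approximate unfair hierarchy into an $O(\gamma\log^2 n)$-approximate fair one when $\lambda=O(1)$, for an overall ratio of $O(\log^{5/2}n)$.

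That theorem does not reach our example. It requires each color to be a constant fraction of the data, and its ratio is at least $2^\lambda$. Its bounds on the color proportions also degrade geometrically with depth.

Part of the obstacle is the benchmark. All three works compare against the best *unfair* hierarchy. With $\lambda$ disjoint colors, every fair cluster has at least $\lambda$ points. If only one pair has positive similarity, the fair optimum is therefore at least $\lambda/2$ times the unfair one. A ratio sublinear in $\lambda$ needs a lower bound on the *fair* optimum, and Knittel et al. [2023b, Section 2.1] note that they have no description of that optimum.

### 1.1 Our Contributions

We give a linear program that approximates the fair optimum, together with a rounding algorithm.

**Theorem 1 (High-Level).** *Consider $n$ points and $\lambda$ colors, which may overlap and have any sizes. Suppose every cluster must match each color's overall proportion to within a factor $1\pm\delta$, where $0<\delta<1$. A randomized polynomial-time algorithm always returns a fair hierarchy, and its expected cost is $O(\delta^{-2}\log n\log 2\lambda)$ times the fair optimum.*

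The table compares the guarantees for constant $\delta$.

| | Colors | Color sizes | Ratio | Benchmark |
|---|---|---|---|---|
| Knittel et al. [2023b] | $O(1)$, disjoint | $\Omega(n)$ | $O(\log^{5/2}n)$ | unfair optimum |
| This work | $O(1)$, overlapping | $\Omega(n)$ | $O(\log n)$ | unfair optimum |
| This work | any $\lambda$, overlapping | $\Omega(n)$ | $O(\log n\log 2\lambda)$ | unfair optimum |
| This work | any $\lambda$, overlapping | any | $O(\log n\log 2\lambda)$ | fair optimum |

A deterministic version has ratio $O(\log^2n)$ for any polynomial number of colors, and it keeps the $O(1/\log n)$ relative balance of the earlier theorem. The full statement is Theorem 2. In Theorem 3 we prove NP-hardness within $\Omega(\delta^{-2}\log\lambda)$ for polynomially many overlapping colors. In that regime our ratio is within $O(\log n)$ of the best possible.

Several ingredients are known:

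- Our program adds one family of constraints per color to the spreading relaxations of Roy and Pokutta [2016] and Charikar and Chatziafratis [2017].
- We round it by region growing [Garg et al., 1996], choosing centers in order of local growth rate as in Abraham et al. [2011]. The growth rates telescope as in Fakcharoenphol et al. [2003]. Refinements of region growing have also improved the ratio for cutwidth [Bansal et al., 2024; Anand, 2026].
- Repeated halving under an exponential potential is a standard discrepancy technique [Raghavan, 1988; Chazelle, 2000].

The main new step is to let a region's growth rate decide the *depth* at which it is cut out. The loss from rounding and the fairness error accumulated over all depths then cost one logarithm together, rather than one each.

## 2 Preliminaries

### 2.1 The Vanilla Problem

The input is a complete graph $G=(V,E,w)$ on $n\ge2$ points with similarities $w\ge0$. A hierarchy $T$ is a rooted tree with leaf set $V$ whose internal nodes have at least two children. We identify each node with its cluster, the set of leaves below it. Let $n_T(e)$ be the size of the smallest cluster containing both endpoints of $e$. Logarithms are base 2 unless written $\ln$.

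**Definition 1 (Dasgupta [2016]).** The **cost** of $T$ is $\mathrm{cost}(T)=\sum_{e\in E}w(e)\,n_T(e)$.

We write $\mathrm{OPT}$ for the least cost of any hierarchy.

### 2.2 Fairness and Balance Constraints

Each color $\ell\in[\lambda]$ is a nonempty set $V_\ell\subseteq V$. A point may have any number of colors. Let $\ell(C)=|C\cap V_\ell|$ and $p_\ell=|V_\ell|/n$. We are given bounds $0<\alpha_\ell\le p_\ell\le\beta_\ell\le1$, and we set $\beta_{\min}=\min_\ell\beta_\ell$.

**Definition 2 (Knittel et al. [2023a]).** A cluster $C$ is **fair** if $\alpha_\ell|C|\le\ell(C)\le\beta_\ell|C|$ for all $\ell$. A hierarchy is **fair** if its non-singleton clusters are fair and no node has both a leaf child and a non-leaf child.

The hierarchy of depth one is fair, so the least cost $\mathrm{OPT}_{\rm fair}$ of a fair hierarchy is well defined.

**Definition 3.** A hierarchy is **$\delta$-proportional** if it satisfies Definition 2 with the bounds $p_\ell\pm\delta\beta_\ell$. The **slack** of an instance is
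$$\min_\ell\frac{\min(p_\ell-\alpha_\ell,\ \beta_\ell-p_\ell)}{\beta_\ell}.$$

If the slack is at least $\delta$, every $\delta$-proportional hierarchy is fair. The bounds $(1\pm\delta)p_\ell$ have slack at least $\delta/2$, however small the $p_\ell$ are.

**Definition 4 (Knittel et al. [2023b]).** A node $C$ with $c$ children is **$\epsilon$-relatively balanced** if each child's size is within $\epsilon|C|$ of $|C|/c$.

### 2.3 A Relaxation of the Fair Optimum

Let $\mu_0(S)=|S|$ and $\mu_\ell(S)=\ell(S)/\beta_\ell$. Define the **load** of $S$ as
$$\|S\|=\max_{0\le i\le\lambda}\mu_i(S).$$
Any fair cluster containing $S$ has at least $\|S\|$ points.

Let $s_0=1/\beta_{\min}$. Every singleton has load at most $s_0$. Every fair cluster contains all the colors, so it has at least $s_0$ points.

Put $s_k=2^ks_0$, and let $L\le\lceil\log n\rceil$ be the least nonnegative integer with $s_L\ge n$. Our program chooses pseudometrics $d_0,\dots,d_{L-1}$ on $V$ with values in $[0,1]$:
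$$
\begin{aligned}
\text{minimize}\quad&\sum_{e\in E}w(e)\Big(s_0+\sum_{k<L}s_kd_k(e)\Big)\\
\text{subject to}\quad&\sum_{y\in V}\mu_i(y)\,\big(1-d_k(x,y)\big)\le s_k\qquad\text{for all }x\in V,\ 0\le i\le\lambda,\ k<L.
\end{aligned}\tag{1}
$$
It has polynomial size. Let $\mathrm{LP}$ be its value, and let
$$\mathrm{OPT}^*=\min\{\mathrm{OPT}_{\rm fair},\ \mathrm{OPT}/\beta_{\min}\}.$$

**Lemma 1.** $\mathrm{LP}\le2\,\mathrm{OPT}^*$.

If $L=0$, the hierarchy of depth one has cost $\mathrm{LP}$ and meets all our guarantees. We assume $L\ge1$ from now on.

## 3 Main Algorithm

This section describes the algorithm and the steps of its analysis. All proofs are in Appendix B.

**Theorem 2.** *For every instance and all $\delta,\epsilon\in(0,1]$:*

1. *A deterministic polynomial-time algorithm returns a $\delta$-proportional hierarchy $T$ whose internal nodes are $\epsilon$-relatively balanced, with*
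$$\mathrm{cost}(T)\le O\Big(\log n\Big(\frac{\log(n\lambda)}{\delta^2}+\frac1\epsilon\Big)\Big)\,\mathrm{OPT}^*.$$
2. *A randomized polynomial-time algorithm always returns a $\delta$-proportional hierarchy $T$ whose internal nodes are $\delta$-relatively balanced, with*
$$\mathbb E[\mathrm{cost}(T)]\le O\Big(\frac{\log n\,\log2\lambda}{\delta^2}\Big)\,\mathrm{OPT}^*.$$

*If the slack is at least $\delta$, both hierarchies are fair.*

Theorem 1 is part 2 applied with $\delta/2$. When every color is a constant fraction of the data, $\beta_{\min}=\Omega(1)$, and so $\mathrm{OPT}^*=O(\mathrm{OPT})$.

The algorithm has two phases. It first rounds (1) to a sequence of increasingly fine partitions, whose parts we call atoms. It then builds the hierarchy from the top, halving each cluster without breaking the current atoms.

### 3.1 Carving and Scheduling

Fix an optimal solution of (1). To relate its scales to one another, define
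$$D_k=\sum_{j=k}^{L-1}(3/2)^{j-k}d_j,\qquad B_k(x,r)=\{y:D_k(x,y)\le r\},$$
with $D_k=0$ for $k\ge L$. We measure local growth by
$$\rho_k(x)=\frac{|B_k(x,9/8)|}{|B_k(x,1/8)|},\qquad g_k(x)=1+\lceil\log\rho_k(x)\rceil .$$
At scale $k$, the *volume* of a set of edges is the sum of $w(e)D_k(e)$ over the set.

> **Algorithm 1: Carve$(k)$**
>
> Set $U=V$. While $U\ne\emptyset$:
>
> 1. Choose a center $z\in U$ minimizing $g_k(z)$. Let $W(z)$ be the volume of all edges with an endpoint in $B_k(z,1/2)$.
> 2. Let $S(r)=U\cap B_k(z,r)$. Let $c(r)$ be the total weight between $S(r)$ and $U\setminus S(r)$. Let $\mathrm{vol}(r)$ be the volume of the edges inside $U$ with an endpoint in $S(r)$.
> 3. Choose $r\in[1/4,1/2]$ with $c(r)\le4g_k(z)\big(W(z)/\rho_k(z)+\mathrm{vol}(r)\big)$.
> 4. Output the piece $S=S(r)$, set $g(S)=g_k(z)$ and $c(S)=c(r)$, and remove $S$ from $U$.

Let $\mathcal P_k$ be the resulting partition, and $\mathcal P_k(x)$ the piece containing $x$.

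**Lemma 2.** *Algorithm 1 is well defined and runs in polynomial time. Moreover:*

1. *every $S\in\mathcal P_k$ has $\|S\|\le2s_k$;*
2. *$\sum_{S\in\mathcal P_k}c(S)/g(S)\le12\sum_ew(e)D_k(e)$;*
3. *$\sum_{k<L}g(\mathcal P_k(x))\le8\lceil\log n\rceil$ for every $x$.*

A piece with large $g(S)$ may have an expensive boundary. We compensate by cutting it out later, when the clusters are $g(S)$ times smaller. The delay harms fairness, but part 3 limits the total harm at each point.

Formally, give $S\in\mathcal P_k$ the threshold $\tau(S)=s_k/g(S)$. For $t>0$, two points lie in the same **$t$-atom** if every piece with $\tau(S)\ge t$, from any scale, contains both or neither. Let $A_t(x)$ be the $t$-atom of $x$.

For an edge $e$, let $\tau(e)$ be the maximum of $s_0$ and the thresholds of all pieces containing exactly one endpoint of $e$. An edge between different $t$-atoms has $\tau(e)\ge t$. Put $H=64\lceil\log n\rceil$.

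**Lemma 3.** *We have $\sum_ew(e)\tau(e)\le48\,\mathrm{LP}$. In addition, for every point $x$ and every finite sequence of numbers $t_j>s_0$ with $t_{j+1}=t_j/2$,*
$$\sum_j\frac{\|A_{t_j}(x)\|}{t_j}\le H.$$

Thus the atoms lose only a constant factor in cost. A single term of the second sum may be of order $\log n$, but the whole sum is of that order too.

### 3.2 Fair Halving

Fix a parameter $\Lambda\ge H$ and let $\eta=H/\Lambda$. A cluster at depth $j$ has target size $m_j=n/2^j$. Let $t_j=m_j/\Lambda$, and let $J$ be the least $j\ge0$ with $t_j\le s_0$.

The **blocks** of a set $C$ at depth $j<J$ are its nonempty intersections with the $t_j$-atoms. Given signs $\sigma_S=\pm1$ on the blocks, let $C^+$ and $C^-$ be the unions of the positive and of the negative blocks.

Each point carries a budget for the imbalance that its atoms can still cause:
$$a_j(y)=\frac{\|A_{t_j}(y)\|}{m_j},\qquad R_j(y)=\sum_{j\le j'<J}a_{j'}(y).$$
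Lemma 3 gives $0\le R_j(y)\le\eta$. For $0\le i\le\lambda$ and real $\theta$, define
$$Z_j^{i,\theta}(C)=\frac1{m_j}\sum_{y\in C}\mu_i(y)\big(\theta+2\theta^2R_j(y)\big).$$
The next lemma says that the budget spent at one depth pays for the variance of a random split.

**Lemma 4.** *Fix $C\subseteq V$, $j<J$, an index $i$, and $|\theta|\le1/(2\eta)$. There are numbers $b_S$, one for each block and all weakly of the same sign, such that $|b_S|\le2|\theta|a_j(y)$ for $y\in S$, and for every choice of signs*
$$Z^{i,\theta}_{j+1}(C^\pm)=\sum_S(1\pm\sigma_S)b_S,\qquad\sum_S\big(b_S+b_S^2/2\big)\le Z_j^{i,\theta}(C).$$

Given a reference vector $q=(q_0,\dots,q_\lambda)$ and $\theta_0>0$, let
$$\mathrm{dev}_j(C)=\max_i\Big|\frac{\mu_i(C)}{m_j}-q_i\Big|,\qquad\Phi_j(C)=\sum_{i=0}^\lambda\ \sum_{\theta=\pm\theta_0}\exp\big(Z_j^{i,\theta}(C)-\theta q_i\big).$$
Since $0\le R_j\le\eta$, we have
$$\Phi_j(C)\ge e^{\theta_0\,\mathrm{dev}_j(C)},\tag{2}$$
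$$\Phi_j(C)\le2(\lambda+1)\,e^{2\theta_0^2\eta\max_iq_i}\quad\text{whenever }\mathrm{dev}_j(C)=0.\tag{3}$$

The deterministic algorithm uses $q_i=\mu_i(V)/n\le1$ and
$$\xi=\frac\delta3,\qquad\Gamma=\ln\big(2(\lambda+1)n^2\big),\qquad\Lambda=\Big\lceil H\max\Big(\frac{8\Gamma}{\xi^2},\frac1\epsilon\Big)\Big\rceil,\qquad\theta_0=\frac\xi{4\eta}.$$

> **Algorithm 2: Halve$(C,j)$**, first called on $(V,0)$
>
> 1. If $j=J$, attach the points of $C$ as leaf children and stop.
> 2. Sort the blocks of $C$ by decreasing size, appending an empty block if their number is odd. Pair the first with the second, the third with the fourth, and so on.
> 3. Choose signs, opposite within each pair, such that $\Phi_{j+1}(C^+)+\Phi_{j+1}(C^-)\le3\Phi_j(C)$.
> 4. Make $C^+$ and $C^-$ the children of $C$, and recurse on both at depth $j+1$.

**Lemma 5.** *Step 3 can be carried out in deterministic polynomial time. Every set $C$ on which Algorithm 2 is called at depth $j$ satisfies*
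$$\Big|\frac{\mu_i(C)}{m_j}-\frac{\mu_i(V)}n\Big|\le\xi\qquad\text{for all }0\le i\le\lambda.\tag{4}$$

The bound (4) is the same at every depth. Together with Lemmas 1 and 3, it gives part 1 of Theorem 2.

### 3.3 Adaptive Halving

The term $\log n$ in $\Gamma$ comes from protecting all root-to-leaf paths at once. To remove it, we start with a smaller $\Lambda$ and raise it only inside clusters that begin to drift. For each **stage** $r\ge0$, set
$$\xi_r=\xi\,2^{-r-1},\qquad\Lambda_r=8^r\Lambda_0,\qquad\text{where }\Lambda_0=\big\lceil256\,H\,\xi^{-2}\ln(128(\lambda+1))\big\rceil .$$

> **Algorithm 3: AdaptiveHalve$(C,j,r,q)$**, first called on $(V,0,0,(\mu_i(V)/n)_i)$
>
> 1. If $m_j/\Lambda_r\le s_0$, attach the points of $C$ as leaf children and stop.
> 2. Form the blocks of $C$ using $\Lambda=\Lambda_r$, and give them independent uniform signs.
> 3. If $\mathrm{dev}_{j+1}(C^+)$ and $\mathrm{dev}_{j+1}(C^-)$ are both at most $\xi_r$, accept the split and recurse on $(C^\pm,j+1,r,q)$.
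> 4. Otherwise reject the split and call AdaptiveHalve$(C,j,r+1,(\mu_i(C)/m_j)_i)$.

**Lemma 6.** *Algorithm 3 always runs in polynomial time, and every set on which it is called satisfies (4). For a point $x$, let $r(x)$ be the largest stage of a call whose set contains $x$. Then $\mathbb E[8^{r(x)}]\le2$.*

Each new stage multiplies the cost bound of an edge by 8, but a fixed point enters it with conditional probability at most $1/16$. This gives part 2 of Theorem 2.

## 4 Hardness

We now show that the dependence on $\delta$ and $\lambda$ is inherent.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for every fixed rational $\delta\in(0,1/24]$, it is NP-hard to approximate $\mathrm{OPT}_{\rm fair}$ within $c\,\delta^{-2}\log\lambda$. This holds for instances with slack at least $\delta$, with $n^{\Omega(1)}\le\lambda\le n$ overlapping colors, and with a single edge of positive weight.*

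The reduction is from Label Cover, in the style of the Set Cover reduction of Lund and Yannakakis [1994]. A satisfying labeling gives a small fair cluster. When no good labeling exists, every small cluster is inconsistent on some constraint. The following family of tests turns that inconsistency into an over-represented color.

**Lemma 7.** *Given a finite set $X$ and integers $b,d\ge1$, one can construct a family $\mathcal F\subseteq\{\pm1\}^X$ in time $2^{b+d}\,\mathrm{poly}(|X|,b,d)$ with the following property. For every $y\in\mathbb R^X$ with at most $bd/4$ nonzero entries, some $\chi\in\mathcal F$ has $\langle y,\chi\rangle\ge\|y\|_1/(3\sqrt b)$.*

Definition 3 measures slack relative to $\beta_\ell$. Slack relative to $p_\ell$ would not suffice.

**Proposition 1.** *For every fixed $\zeta>0$, it is NP-hard to approximate $\mathrm{OPT}_{\rm fair}$ within $n^{1-\zeta}$ for overlapping colors with $\alpha_\ell=p_\ell/3$ and $\beta_\ell=1$.*

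## A Limitations

Our algorithms solve a linear program. They do not edit a given hierarchy in near-linear time, as the algorithm of Knittel et al. [2023b] does. We have not optimized constants or run experiments.

On instances with slack below $\delta$, the cost bounds still hold, but the output may miss a fairness bound by up to $\delta\beta_\ell$.

Our hardness results use overlapping colors, and we prove no corresponding bound for disjoint ones. A factor of $\log n$ remains between Theorems 2 and 3.

## B Proofs

**Proof of Lemma 1.** Suppose a hierarchy $T$ and a number $\kappa$ satisfy $\max(\|C\|,s_0)\le\kappa|C|$ for every non-singleton cluster $C$. This holds with $\kappa=1$ if $T$ is fair, and with $\kappa=s_0$ for every $T$. So it suffices to show $\mathrm{LP}\le2\kappa\,\mathrm{cost}(T)$.

Set $d_k(x,y)=1$ if $x\ne y$ and $\kappa\,n_T(xy)>s_k$, and $d_k(x,y)=0$ otherwise. The relation $d_k=0$ is an equivalence relation, so $d_k$ is a pseudometric. Each class is a singleton or a cluster with $\kappa|C|\le s_k$. Each class therefore has load at most $s_k$, which is the constraint in (1).

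For an edge $e$, let $k$ be the number of scales at which $e$ has length 1. These are the scales $0,\dots,k-1$, so $e$ contributes $w(e)\big(s_0+\sum_{j<k}s_j\big)=w(e)s_k$. If $k=0$, then $s_k\le\kappa\,n_T(e)$. Otherwise $s_k=2s_{k-1}<2\kappa\,n_T(e)$. ∎

**Proof of Lemma 2.** We omit the subscript $k$ until part 3.

*A valid radius exists.* By the triangle inequality, an edge $e$ is counted in $c(r)$ for an interval of radii of length at most $D(e)$. Hence, for $r\le1/2$,
$$\int_0^rc(u)\,du\le\mathrm{vol}(r)\le W(z).$$
If $W(z)=0$, then $c(r)=0$ for almost every $r\le1/2$, and we are done.

Otherwise let $F(r)=W(z)/\rho(z)+\int_0^rc(u)\,du$. If no radius were valid, we would have $F'>4g(z)F$ at all but finitely many points of $[1/4,1/2]$. Since $e^{g(z)}\ge1+\rho(z)$, this gives
$$F(1/2)>e^{g(z)}F(1/4)\ge W(z)/\rho(z)+W(z),$$
a contradiction. There are at most $n$ distinct sets $S(r)$ to try, so the algorithm runs in polynomial time.

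*Part 1.* Every $y\in B(z,1/2)$ has $1-d(z,y)\ge1/2$, because $d\le D$. The constraints of (1) at $z$ then give $\|B(z,1/2)\|\le2s_k$.

*Part 2.* Distinct centers are more than $1/4$ apart, so their balls of radius $1/8$ are disjoint. If a center $z$ is within $1/2$ of a point $x$, then
$$B(z,1/8)\subseteq B(x,5/8)\subseteq B(z,9/8).$$
Summing over these centers,
$$\sum_{z:\,D(x,z)\le1/2}\frac1{\rho(z)}\le\sum_{z:\,D(x,z)\le1/2}\frac{|B(z,1/8)|}{|B(x,5/8)|}\le1.$$
Applying this to both endpoints of every edge gives $\sum_zW(z)/\rho(z)\le2\sum_ew(e)D(e)$.

An edge is counted in $\mathrm{vol}(r)$ only for the first piece that contains one of its endpoints. Summing the inequality of step 3, divided by $g(z)$, gives the constant $4(2+1)=12$.

*Part 3.* The point $x$ was still in $U$ when the center of its piece was chosen, so $g(\mathcal P_k(x))\le g_k(x)$.

We have $D_{k+1}\le\frac23D_k$ and $(2/3)^6<1/9$. Hence $B_k(x,9/8)\subseteq B_{k+6}(x,1/8)$, and
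$$\sum_{k<L}\log\rho_k(x)\le\sum_{k<L}\big(\log|B_{k+6}(x,1/8)|-\log|B_k(x,1/8)|\big)\le6\log n.$$
Therefore $\sum_{k<L}g_k(x)\le2L+6\log n\le8\lceil\log n\rceil$. ∎

**Proof of Lemma 3.** At each scale, pieces are output in nondecreasing order of $g$. If an edge joins two pieces of $\mathcal P_k$, the earlier piece $S$ therefore has a threshold at least as large as the later one, and the edge is counted in $c(S)$. By Lemma 2,
$$\sum_ew(e)\tau(e)\le s_0\sum_ew(e)+\sum_{k<L}s_k\sum_{S\in\mathcal P_k}\frac{c(S)}{g(S)}\le\sum_ew(e)\Big(s_0+12\sum_{k<L}s_kD_k(e)\Big).$$
Moreover,
$$\sum_ks_kD_k=\sum_js_jd_j\sum_{k\le j}(3/4)^{j-k}\le4\sum_js_jd_j.$$
This proves the first claim.

For the second, fix $x$. For $t>s_0$, let $k(t)$ be the least $k<L$ with $\tau(\mathcal P_k(x))\ge t$, or $L$ if there is none. We have $k(t)\ge1$, since $\tau(\mathcal P_0(x))\le s_0$. We also have $\|A_t(x)\|\le2s_{k(t)}$. Indeed, for $k(t)<L$ the atom lies inside $\mathcal P_{k(t)}(x)$, and for $k(t)=L$ we use $\|V\|=n\le s_L$.

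Every $t_j$ with $k(t_j)=k$ exceeds $s_{k-1}/g(\mathcal P_{k-1}(x))$. The sequence is geometric, so the reciprocals of these $t_j$ sum to at most $2g(\mathcal P_{k-1}(x))/s_{k-1}$. These terms contribute at most $8g(\mathcal P_{k-1}(x))$ to the sum. Adding over $k=1,\dots,L$ and using part 3 of Lemma 2 gives at most $H$. ∎

**Proof of Lemma 4.** Let
$$b_S=\frac1{m_j}\sum_{y\in S}\mu_i(y)\,\theta\,\big(1+2\theta R_{j+1}(y)\big).$$
The factor $1+2\theta R_{j+1}(y)$ lies in $[0,2]$. So $b_S$ weakly has the sign of $\theta$, and $|b_S|\le2|\theta|\mu_i(S)/m_j$. Since $S$ lies inside one atom, $\mu_i(S)/m_j\le a_j(y)$ for every $y\in S$.

The formula for $Z^{i,\theta}_{j+1}(C^\pm)$ follows from $m_{j+1}=m_j/2$. Finally,
$$\frac{b_S^2}2\le2\theta^2\Big(\frac{\mu_i(S)}{m_j}\Big)^2\le\frac{2\theta^2}{m_j}\sum_{y\in S}\mu_i(y)a_j(y).$$
Add $b_S$, use $R_j=R_{j+1}+a_j$, and sum over the blocks. ∎

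**Proof of Lemma 5.** Note that $\theta_0\le1/(2\eta)$. Orient the pairs independently and uniformly at random, and fix $i$ and $\theta=\pm\theta_0$.

The numbers of Lemma 4 share a sign, so $(b_S-b_{S'})^2\le b_S^2+b_{S'}^2$ for each pair $(S,S')$. Using $\cosh u\le e^{u^2/2}$,
$$\mathbb E\,e^{Z^{i,\theta}_{j+1}(C^\pm)}=e^{\sum_Sb_S}\prod_{(S,S')}\cosh(b_S-b_{S'})\le e^{\sum_S(b_S+b_S^2/2)}\le e^{Z^{i,\theta}_j(C)}.$$
Thus $\mathbb E[\Phi_{j+1}(C^+)+\Phi_{j+1}(C^-)]\le2\Phi_j(C)$.

We fix the orientations one at a time by the method of conditional expectations. Each conditional expectation is a sum of $4(\lambda+1)$ products of exponentials and hyperbolic cosines. Their arguments are polynomially bounded, because a split occurs only when $\Lambda<n$. We can therefore evaluate each one to relative error $1/(10n)$ in polynomial time. Over at most $n$ pairs, these errors lose a factor of at most $3/2$, which gives step 3.

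Since $2^J\le n$, a set $C$ reached at depth $j$ has $\Phi_j(C)\le3^j\Phi_0(V)\le n^2\Phi_0(V)$. By (2) and (3),
$$\mathrm{dev}_j(C)\le\frac\Gamma{\theta_0}+2\theta_0\eta=\frac{4\eta\Gamma}\xi+\frac\xi2\le\xi,$$
where the last step uses $\eta\le\xi^2/(8\Gamma)$. ∎

**Proof of Lemma 6.** A call stops once $m_j\le\Lambda_rs_0$. So depths and stages are $O(\log n)$, with $2^j\le n$ at every depth reached, and the running time is polynomial.

Within stage $r$, each value $\mu_i(C)/m_j$ stays within $\xi_r$ of its value at the start of the stage. Since $\sum_r\xi_r=\xi$, inequality (4) holds. In particular, every reference vector has entries at most 2.

Fix $x$, and condition on the history up to the call at which the cluster of $x$ enters stage $r$. We show that it enters stage $r+1$ with probability at most $1/16$. Use the notation of Section 3.2 with $\Lambda=\Lambda_r$, the current reference vector, and $\theta_0=\xi_r/(16\eta)$. The choice of $\Lambda_r$ gives
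$$2\eta\le\frac{\xi_r}2,\qquad\frac{\xi_r^2}{64\eta}\ge\ln(128(\lambda+1)).\tag{5}$$

*A supermartingale.* Consider an attempted split of $C\ni x$ at depth $j$, and let $S_x$ be the block of $x$. Name the two sides so that $x\in C^+$. The other signs remain independent and uniform, so Lemma 4 gives
$$\mathbb E\,e^{Z^{i,\theta}_{j+1}(C^+)}=e^{b_{S_x}+\sum_Sb_S}\prod_{S\ne S_x}\cosh b_S\le e^{Z_j^{i,\theta}(C)+2\theta_0a_j(x)}.$$
Let $\Psi_j(C)=\Phi_j(C)\,e^{2\theta_0R_j(x)}$. Then $\mathbb E\,\Psi_{j+1}(C^+)\le\Psi_j(C)$, where $C^+$ is the proposed child, accepted or not. By (3), at the start of the stage
$$\Psi\le2(\lambda+1)\,e^{4\theta_0^2\eta+2\theta_0\eta}\le4(\lambda+1)\,e^{\xi_r^2/(64\eta)}.$$

*The other child.* Call an attempt *far* if $\mathrm{dev}_{j+1}(C^+)>\xi_r/2$. Call it *bad* if it is far or rejected.

An attempt that is bad but not far has $\mathrm{dev}_{j+1}(C^-)>\xi_r$. Negating every sign except that of $S_x$ preserves the distribution of the signs and replaces $C^+$ by $C^-\cup S_x$. That set has deviation greater than
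$$\xi_r-\|S_x\|/m_{j+1}\ge\xi_r-2\eta\ge\xi_r/2,$$
so the new attempt is far. Hence, given the past, $\Pr[\text{bad}]\le2\Pr[\text{far}]$. Summing over the attempts of this stage, up to the first bad one,
$$\Pr[\text{some attempt is bad}]\le2\Pr[\text{there is a bad attempt, and the first one is far}].$$

*Conclusion.* Stop $\Psi$ at the proposed child of the first bad attempt, or when the recursion ends. After a far attempt, (2) gives $\Psi\ge e^{\theta_0\xi_r/2}=e^{\xi_r^2/(32\eta)}$. Markov's inequality and (5) now show that some attempt is bad with probability at most
$$8(\lambda+1)\,e^{-\xi_r^2/(64\eta)}\le1/16.$$
Every rejection is bad, so $\Pr[r(x)\ge r]\le16^{-r}$. Therefore $\mathbb E[8^{r(x)}]\le\sum_r2^{-r}=2$. ∎

**Proof of Theorem 2.** Solve (1), run Algorithm 1 at every scale, and then run Algorithm 2 or Algorithm 3. Lemmas 2, 5 and 6 give the running time.

*Fairness.* By (4) with $i=0$, a set reached at depth $j$ has $\frac23m_j\le|C|\le\frac43m_j$. A split at depth $j$ requires $m_j>64$, so both children have more than one point. The output is thus a hierarchy in which no node mixes leaf and non-leaf children.

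Let $q_\ell=\mu_\ell(V)/n=p_\ell/\beta_\ell\le1$. Then (4) gives
$$\big|\mu_\ell(C)-q_\ell|C|\big|\le|\mu_\ell(C)-q_\ell m_j|+q_\ell\big|m_j-|C|\big|\le2\xi m_j\le\delta|C|.$$
Multiplying by $\beta_\ell$ shows that the hierarchy is $\delta$-proportional.

*Balance.* A node whose children are leaves is perfectly balanced. In Algorithm 2, the size differences within the sorted pairs sum to at most the size of the largest block. So the two children differ in size by at most $\eta m_j\le\frac32\epsilon|C|$, and each is within $\epsilon|C|$ of $|C|/2$. In Algorithm 3, (4) shows that they differ by at most $\xi m_j\le\delta|C|/2$.

*Cost.* Let $C$, at depth $j$, be the smallest cluster containing both endpoints of $e=xy$.

In Algorithm 2, either $e$ joins different $t_j$-atoms or $t_j\le s_0$. In both cases $t_j\le\tau(e)$, so $n_T(e)\le\frac43\Lambda\tau(e)$. By Lemmas 3 and 1,
$$\mathrm{cost}(T)\le64\Lambda\,\mathrm{LP}\le128\Lambda\,\mathrm{OPT}^*.$$

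In Algorithm 3, the children of $C$ are fixed at some stage $r\le r(x)$. The same argument gives $n_T(e)\le\frac43\cdot8^{r(x)}\Lambda_0\tau(e)$. By Lemma 6,
$$\mathbb E[\mathrm{cost}(T)]\le256\Lambda_0\,\mathrm{OPT}^*.$$
Substituting the values of $\Lambda$ and $\Lambda_0$ completes the proof. ∎

**Proof of Lemma 7.** Take a family of maps $h=(h_1,h_2):X\to[d]\times[b]$ under which any two distinct elements collide with probability at most $1/(bd)$. Such a family can be constructed in time $\mathrm{poly}(|X|,b,d)$ [Carter and Wegman, 1979]. Let $\mathcal F$ consist of all functions
$$\chi(x)=u_{h_1(x)}\,v_{h_2(x)},\qquad u\in\{\pm1\}^d,\quad v\in\{\pm1\}^b.$$

Given $y$ and $h$, let $Y$ be the $d\times b$ matrix whose entries sum $y$ over the fibers of $h$. Each element of the support of $y$ avoids all the others with probability at least $3/4$. So for some $h$, the rows $Y_a$ satisfy $\sum_a\|Y_a\|_1\ge\frac34\|y\|_1$.

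For uniformly random $v$, Khintchine's inequality gives
$$\mathbb E|\langle Y_a,v\rangle|\ge\|Y_a\|_2/\sqrt3\ge\|Y_a\|_1/\sqrt{3b}.$$
Fix $v$ for which $\sum_a|\langle Y_a,v\rangle|$ is at least its mean, and let $u_a$ be the sign of $\langle Y_a,v\rangle$. Then
$$\langle y,\chi\rangle=\sum_a|\langle Y_a,v\rangle|\ge\frac{3\|y\|_1}{4\sqrt{3b}}\ge\frac{\|y\|_1}{3\sqrt b}.\qquad∎$$

**Proof of Theorem 3.** A Label Cover instance consists of a bipartite graph, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma\cup\{\bot\}$ for each edge $e=(u,v)$. Labels $\sigma_u,\sigma_v\in\Sigma$ satisfy $e$ if $\pi_e(\sigma_u)=\sigma_v$. The value is the largest (weighted) fraction of edges satisfied by one labeling.

By Dinur and Steurer [2014, Corollary 1.4], for instances of size $N$ with $|\Sigma|\le N$, it is NP-hard to distinguish value 1 from value at most $1/\log^3N$. We add isolated vertices so that there are exactly $N$ vertices, and we take $N$ large in terms of $\delta$.

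*Construction.* Let $b=\lfloor(24\delta)^{-2}\rfloor$ and $d=\lceil\log N\rceil$. Take $\mathcal F$ from Lemma 7 with $X=\Sigma\cup\{\bot\}$. A *type* is a pair $(v,\sigma)$ of a vertex and a label in $\Sigma$. The colors are the following sets of types:

- for each vertex $v$, the set $Q_v=\{v\}\times\Sigma$;
- for each edge $e=(u,v)$ and each $\chi\in\mathcal F$, the set
$$Q_{e,\chi}=\{(u,\sigma):\chi(\pi_e(\sigma))=1\}\cup\{(v,\sigma):\chi(\sigma)=-1\}.$$

Then $N\le\lambda\le N^{O(1)}$, with an exponent that does not depend on $\delta$.

By linear programming, find weights $f\ge0$ on the types under which every color has total weight 1. A satisfying labeling selects exactly one type from each color. So if no such $f$ exists, the value is below 1 and we are done.

Let $M=\max(\lambda,N^2)$. Create $1+\lfloor Mf(v,\sigma)\rfloor$ points of each type $(v,\sigma)$, each having the colors that contain its type. Add two uncolored points with similarity 1. All other similarities are 0.

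Each color has between $M$ and $M+2N$ points, and $NM\le n\le NM+N^2+2$. Hence $p_\ell=(1+o(1))/N$ uniformly in $\ell$, and $\lambda\le n\le N^{O(1)}$. Set
$$\alpha_\ell=(1-3\delta)/N,\qquad\beta_\ell=(1+3\delta)/N.$$
For large $N$ the slack is at least $\delta$.

*Value 1.* Take one point of each type selected by a satisfying labeling, together with the two uncolored points. In this set and in its complement, every color has proportion $(1+o(1))/N$, so both sets are fair. The hierarchy of depth two with these two clusters shows that $\mathrm{OPT}_{\rm fair}\le N+2$.

*Small value.* Suppose $C$ is a nonempty fair set with $|C|=tN$, where $t\le bd/16$. Then each $Q_v$ has between 1 and $2t$ points in $C$. Label each vertex $v$ by the label of a uniformly random one of these points, independently.

If some pair of points of $C$ satisfies an edge, this labeling satisfies that edge with probability at least $1/(4t^2)>1/\log^3N$. So there is an edge $e=(u,v)$ that no pair of points of $C$ satisfies.

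For $x\in X$, let $y_x^+$ count the points of $C$ of type $(u,\sigma)$ with $\pi_e(\sigma)=x$. Let $y^-_x$ count those of type $(v,x)$, with $y^-_\bot=0$. These two vectors have disjoint supports. Hence $y=y^+-y^-$ has $\|y\|_1\ge2(1-3\delta)t$, and it has at most $4t\le bd/4$ nonzero entries.

Lemma 7 gives $\chi\in\mathcal F$ with $\langle y,\chi\rangle\ge8\delta\|y\|_1$. The number of points of color $Q_{e,\chi}$ in $C$ is then
$$\frac{\|y\|_1+\langle y,\chi\rangle}2\ge(1-3\delta)(1+8\delta)\,t>(1+3\delta)\,t,$$
which contradicts fairness.

So every fair cluster has more than $bdN/16$ points, and $\mathrm{OPT}_{\rm fair}>bdN/16$. The gap between the two cases is at least $bd/32=\Omega(\delta^{-2}\log\lambda)$. ∎

**Proof of Proposition 1.** Given sets of size at most 3 on $N$ elements, it is NP-complete to decide whether the elements can be split into two parts that each meet every set [Lovász, 1973].

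Use the sets as colors. Add uncolored points until $n=(N+2)^c$, for an integer constant $c>\max(1,1/\zeta)$. Give one pair of added points similarity 1, and all other pairs similarity 0. Since $0<\alpha_\ell\le1/n$ and $\beta_\ell=1$, a cluster is fair exactly when it meets every set.

If a splitting exists, one part together with the special pair is fair, and so is its complement. Hence $\mathrm{OPT}_{\rm fair}\le N+2$.

If no splitting exists, there are no two disjoint fair clusters. The only fair hierarchy then has depth one, and $\mathrm{OPT}_{\rm fair}=n$. The gap is $n^{1-1/c}>n^{1-\zeta}$. ∎
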